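# Is the Deep Chain the Most Expressive Architecture? Exponential Curvature from Skip Connections in Random ReLU Networks of Finite Width

Claude

*Autonomous unpublished manuscript*

**Abstract** Architecture search often measures expressivity at initialization, by the curvature or the number of linear regions along an input circle. Existing theory suggests that a random ReLU network has a number of regions proportional to its number of neurons, and that a deep, narrow chain is the most expressive use of a parameter budget. We show that skip connections can defeat both expectations by an exponential margin. We study bias-free, He-initialized networks of width $m$ that stack $L$ copies of a fixed cell, whose edges are ReLU-then-linear layers or skip connections within the cell. If no linear layer feeds two distinct ReLU nodes, the expected number of kinks is at most twice the number of neurons. For **every other cell** and every sufficiently large $m$, the expected total curvature and number of regions grow exponentially in $L$. The growth factor is $1+\Gamma/m+o(1/m)$ per cell, for an explicit graph invariant $\Gamma>0$. A second invariant $\Lambda$ governs the typical stretching of angles. When $\Lambda>0$, the growth is exponential with high probability for $m\ll L\ll e^{cm}$. This gives random ReLU networks with $N$ neurons and $\exp(\Omega(N/\log^2N))$ linear regions. Finally, over cells with $B$ weight matrices, the suprema of $\Gamma$ and $\Lambda$ are asymptotic to $\frac{3}{16\pi}B\log B$ and $\frac1{8\pi}B\log B$.

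## 1 Introduction

Neural architecture search (NAS) chooses among networks whose computational graphs are directed acyclic graphs (Liu et al., 2019; Dong and Yang, 2020). Training each candidate is expensive, so candidates are often compared at initialization. Chen, Huang and Wang (2023) asked which topologies such comparisons favor at a fixed parameter budget. They measured expressivity by the curvature of the image of a circle and concluded that it favors deep and narrow graphs. This is one side of their "no free lunch" trade-off.

Their calculation takes place inside one linear region. A ReLU network also bends a curve at the corners between regions, and once corners are counted, curvature is tied to the number of regions. With chosen weights, that number can be exponential in depth (Montúfar et al., 2014; Telgarsky, 2016). With random weights and biases, it is known to be linear in the number of neurons along a curve (Hanin and Rolnick, 2019a). Infinite-width theory agrees: random tanh networks have a chaotic phase with exponential total curvature (Poole et al., 2016), while ReLU networks with independent centered weights do not (Hayou et al., 2019). This leads to our first question:

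*Q1: Can topology alone make a ReLU network exponentially expressive at its standard random initialization?*

If it can, the design problem must be reconsidered:

*Q2: Which topologies do so, at what rate, and which is best for a given budget?*

We answer these questions for stacks of a fixed cell at large but finite width. Our networks have no biases, and skip connections stay inside cells. Each weighted edge applies the ReLU before the linear map, as in DARTS and NAS-Bench-201. Chen, Huang and Wang (2023) use the opposite order, which gives the same chains but different branching networks.

The deciding property is **sharing**: skip connections deliver the output of one linear layer to two distinct ReLU nodes. The effect of sharing is of order $1/m$ per cell, so it disappears at infinite width, but it compounds with depth. Our contributions are as follows.

- **A dichotomy.** Without sharing, expected expressivity is at most linear in the number of neurons. With any sharing, it is exponential in the number of cells at every large enough width. We compute the leading term of the rate for every cell.
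- **Chaos from wiring.** Some cells with ordinary identity skip connections are exponentially expressive with high probability when $m\ll L\ll e^{cm}$. Five long parallel chains that share a stem suffice.
- **The best cell for a budget.** We maximize the leading term of the rate over cells with $B$ weight matrices, including the sharp constant as $B\to\infty$. Optimal cells have average path depth about $B/2$.

## 2 Related Works

### 2.1 Theory-guided Design of Architectures

Activation patterns and linear regions at initialization serve as training-free NAS scores (Mellor et al., 2021; Chen, Gong and Wang, 2021). Chen, Huang and Wang (2023) describe a topology by the number and depths of its paths. Chen, Wu, Wang and Hanin (2024) use these statistics to scale learning rates, in the ReLU-then-linear space that we adopt. Our invariants also depend on correlations between nodes, which path depths do not record.

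### 2.2 Expressivity of Random Networks

- **Upper bounds.** Hanin and Rolnick (2019a,b) bound the expected density of regions. Their constants involve the density of the biases and degenerate at zero bias, so our results do not contradict theirs. Hanin, Jeong and Rolnick (2022) show that He-initialized chains do not increase expected length. The preprint *Tropical Boundary Complexity of Deep ReLU Binary Classifiers* (2026) expresses finite-width crossing counts through the same Gram-matrix functional that we use for angular speed.
- **Chaos.** Poole et al. (2016) introduced the circle test and studied its total curvature. ReLU networks become chaotic with batch normalization (Yang et al., 2019) or anticorrelated weights (Singh and Sreejith, 2021). Both mechanisms change the infinite-width kernel. Ours leaves it unchanged.
- **Finite width.** Hanin and Nica (2020) analyze chains using a sign-flip symmetry, which we adapt in Theorem 4.1. Li, Nica and Roy (2021) showed that skip connections create correlations between layers that change the output norm at order $L/m$. This is the closest precedent for our mechanism. Their results concern norms, whereas we need the joint behavior of a signal and its tangent.

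To our knowledge, exponentially many regions had not been proved for any ReLU architecture built only from independently He-initialized layers and identity skip connections.

## 3 Exponential Expressivity from Graph Topology

This section gives the main ideas. Formal statements follow in Section 4.

### 3.1 Graph Topology of Neural Architectures

Two statistics of a cell matter. The **flow** $\omega_t$ is the probability that a random end-to-end path passes through the ReLU at node $t$. The **correlation** $c_{tu}\in[0,1]$ is the infinite-width correlation between corresponding pre-activations at nodes $t$ and $u$. Define

$$
\Gamma=\frac{3}{4\pi}\sum_{t,u}\omega_t\omega_u\,c_{tu}\sqrt{1-c_{tu}^2},
\qquad
\Lambda=\frac23\Gamma-\frac1\pi\sum_{t,u}\omega_t\omega_u\,c_{tu}^2(\pi-\arccos c_{tu}).
\tag{1}
$$

The sums run over ordered pairs of non-input ReLU nodes, including $t=u$. We have $\Gamma>0$ exactly when the cell has sharing.

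### 3.2 Architecture Bias of Expressivity

Each cell multiplies infinitesimal angles by a random factor. Its mean is about $1+\Gamma/m$, and its logarithm drifts by about $\Lambda/m$. A signal and its tangent have exactly the same expected squared norm in every cell. Sharing makes the norm of the signal fluctuate more than that of the tangent, and their ratio gains from the difference.

| Cell | $\Gamma$ | $\Lambda$ |
|---|---|---|
| One plain layer | $0$ | $-1$ |
| Two layers, with a skip over the second | $\frac3{8\pi}$ | $\frac1{4\pi}-\frac{13}8$ |
| $n$ chains of depth $D$ sharing a stem | $\frac{D}{3\pi}+O(1)$ | $(\frac2{9\pi}-\frac1{3n})D+O(1)$ |
| Best cell with $B$ weight matrices | $\sim\frac3{16\pi}B\log B$ | $\sim\frac1{8\pi}B\log B$ |

**Implications.**

- *The chain is exponentially suboptimal.* Add a skip over every second layer of a sufficiently wide chain. This adds no parameters, yet expected curvature goes from at most linear in depth to exponential.
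- *Kernel scores miss the effect.* Give each node a private copy of every linear layer that it reads. Path depths and the infinite-width NNGP and NTK recursions (Yang, 2020) are unchanged. The new network has no sharing, so its expected expressivity is at most linear.
- *Chaos has a price.* Moving the unit input $x$ with velocity $\dot x$ is equivalent to moving each matrix $W$ that reads it with velocity $W\dot xx^\top$. Exponential stretching of angles therefore forces exponentially large weight gradients of the normalized output.

## 4 Formal Results

Full proofs are in Appendices A–D.

### 4.1 Problem Setup and Notation

A **cell** is a directed acyclic graph with one input node and one output node. Parallel edges are allowed. Each node sums its incoming edges. An edge is either a skip connection $z\mapsto z$ or a weighted edge $z\mapsto W\sqrt{2/m}\,\sigma(z)$. Here $\sigma$ is the ReLU, $m\ge2$ is the width, and all entries of all matrices $W$ are independent $\mathcal N(0,1)$. No skip connection leaves the input node.

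Delete everything that lies on no end-to-end path. The **ReLU nodes** are the sources of weighted edges, together with the output. Number them $0,\dots,T$ in topological order, and write $e^-$ for the source of a weighted edge $e$. If there are $B$ weighted edges, then $T\le B$.

Let $n_{te}$ count the skip-only paths, including the empty one, from the head of $e$ to $t$. Put $v_0=1$, $v_t=\sum_en_{te}^2v_{e^-}$ and $A_{te}=n_{te}\sqrt{v_{e^-}/v_t}$. After dividing node $t$ by $\sqrt{v_t}$, the cell is the map $\Phi:X_0\mapsto X_T$ given by

$$
Z_t=\sum_{e:\,e^-<t}A_{te}W_eX_{e^-},\qquad X_t=\sqrt{2/m}\,\sigma(Z_t),\qquad A_{te}\ge0,\quad\sum_eA_{te}^2=1.
\tag{2}
$$

Our results hold for every array $A$ of this form, so edges may also carry positive gains. Nodes with identical rows of $A$ are merged. The cell has **sharing** if $A_{te}A_{ue}>0$ for some $e$ and some $t\ne u$.

Set $c_{tu}=\sum_eA_{te}A_{ue}$. Start a walk at $T$. From node $t$ it picks $e$ with probability $A_{te}^2$ and moves to $e^-$, stopping at $0$. Let $\omega_t>0$ be the probability that it visits $t$. When all $n_{te}\le1$, this walk is a uniformly random end-to-end path, and $\sum_{t\ge1}\omega_t$ is the average depth used by Chen, Huang and Wang (2023).

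The network is a stack of independently initialized copies $\Phi_1,\dots,\Phi_L$ of one cell, with $N=mTL$ neurons. The first copy reads the data in place of $X_0$. For orthonormal $u_0,u_1$, let

$$h_0(\theta)=u_0\cos\theta+u_1\sin\theta,\qquad h_\ell=\Phi_\ell\circ h_{\ell-1}.$$

A **kink** is a point of nondifferentiability. We use three scale-invariant quantities:

- $R_L=\max(1,\#\text{kinks of }h_L)$, the number of linear regions along the circle.
- $\mathrm{TC}_L$, the **total curvature**. It is the total angle through which the tangent of $h_L$ turns, including corners and ignoring intervals where $h_L$ is constant.
- $\nu_L(\theta)$, the **angular speed**. It is the speed of $h_L/|h_L|$, taken to be $0$ where $h_L=0$.

### 4.2 Architectures without Sharing

**Theorem 4.1** (Linear expressivity). *For every cell without sharing, every $m$ and every $L$,*

$$\mathbb E R_L\le 2N+1,\qquad \mathbb E\,\mathrm{TC}_L\le3\pi(2N+1).$$

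The cell may be the whole network, so this covers every graph without skip connections.

### 4.3 Expected Expressivity of Every Cell

**Theorem 4.2** (Growth rate). *Fix a cell. There are numbers $\gamma_m$, with $\gamma_m=1+\Gamma/m+o(1/m)$ as $m\to\infty$, such that for all $m$ and $L$,*

$$
2\pi\gamma_m^L\le\mathbb E\,\mathrm{TC}_L\le3\pi\,\mathbb ER_L\le3\pi\Big(1+(2m+1)^T\sum_{\ell=0}^{L-1}\gamma_m^\ell\Big).
$$

*In particular, if the cell has sharing, then for every sufficiently large $m$,*

$$\lim_{L\to\infty}\frac{\log\mathbb E\,\mathrm{TC}_L}{L}=\lim_{L\to\infty}\frac{\log\mathbb ER_L}{L}=\log\gamma_m>0.$$

### 4.4 Typical Expressivity

An expectation can be dominated by rare initializations. The next result concerns typical ones.

**Theorem 4.3** (Chaos). *Fix a cell and $\varepsilon>0$. There are $c,C,m_0>0$ such that the following holds for all $m\ge m_0$ and all $L$, with $\delta=C(m/L+Le^{-cm})$. For each $\theta$,*

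$$\mathbb P\big(|\log\nu_L(\theta)-\Lambda L/m|>\varepsilon L/m\big)\le\delta.$$

*Moreover, with probability at least $1-2\delta$,*

$$3\pi R_L\ge\mathrm{TC}_L\ge\pi e^{(\Lambda-\varepsilon)L/m}.$$

To see that $\Lambda$ can be positive, consider the following **stem cell**, written before normalization. It has a stem $Z_*=W_*X_0$ and $n$ chains that start from $X_{j,1}=X_*$:

$$Z_{j,k}=Z_*+W_{j,k}X_{j,k-1}\quad(2\le k\le D),\qquad Z_{\rm out}=\sum_{j=1}^nW_jX_{j,D}.$$

**Corollary 4.4** (Nearly maximal expressivity). *The stem cell has $\Lambda=(\frac2{9\pi}-\frac1{3n})D+O(1)$, which is positive for $n=5$ and large $D$. Fix such a cell and take $m=\lceil C'\log L\rceil$ with $C'$ large enough. For some $c'>0$, with probability tending to one as $L\to\infty$, both $R_L$ and $\mathrm{TC}_L$ are at least $\exp(c'N/\log^2N)$.*

For comparison, $N$ neurons have at most $2^N$ activation patterns under any choice of weights.

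### 4.5 The Best Cell for a Parameter Budget

**Theorem 4.5** (Extremal topology). *Over all cells with $B$ weighted edges, as $B\to\infty$,*

$$\sup\Gamma=\Big(\frac3{16\pi}+o(1)\Big)B\log B,\qquad\sup\Lambda=\Big(\frac1{8\pi}+o(1)\Big)B\log B.$$

*One sequence of cells with unit gains attains both asymptotics. Any sequence that attains either has $T=B-o(B)$ and $\sum_{t\ge1}(\omega_t-\frac12)^2=o(B)$.*

The construction is a chain with long-range skip connections whose strength is inversely proportional to their length.

## 5 Conclusion and Discussions

In the cell spaces studied here, sharing decides at large finite width whether expected expressivity at initialization is at most linear or is exponential. Suitable sharing makes a standard ReLU network chaotic. The best cells balance depth against topological width: almost every ReLU node carries about half of the flow.

We note three limitations. First, we do not cover the linear-then-ReLU order, biases, normalization layers, or skip connections between cells. Second, our expansions fix the cell before the width grows, and the effect is large only when $L$ is large compared with $m$. Third, we do not determine the exact typical growth of the number of regions. For $\Lambda>0$, our lower and upper bounds have exponents $\Lambda L/m$ and $\Gamma L/m$. For $\Lambda\le0<\Gamma$, we prove exponential growth only in expectation.

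## A Geometry of the Output Curve

Between consecutive kinks, $h_\ell$ is a *sinusoid* $p\cos\theta+q\sin\theta$. Each neuron has at most two isolated zeros on each piece created by earlier nodes. Hence, deterministically,

$$R_1\le(2m+1)^T.\tag{3}$$

**Lemma A.1.** *We have $\int_0^{2\pi}\nu_L\,d\theta\le\mathrm{TC}_L\le3\pi R_L$.*

*Proof.* We use the projection argument of Milnor (1950). Let $g$ be a standard Gaussian vector. By Crofton's formula, a spherical arc of length $\alpha$ crosses $g^\perp$ on average $\alpha/\pi$ times.

Apply this to $h_L/|h_L|$. Then $\pi^{-1}\int\nu_L$ is the mean number of zeros of $\langle g,h_L\rangle$ at which $h_L\neq0$. These zeros are almost surely simple.

Apply it also to the unit tangent, with jumps filled by shortest arcs. Then $\pi^{-1}\mathrm{TC}_L$ is the mean number of cyclic sign changes of $\langle g,\dot h_L\rangle$.

The derivative changes sign between consecutive simple zeros, which gives the first inequality. It changes sign at most twice inside each piece and once at each junction, which gives the second. ∎

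**Lemma A.2.** *Fix a nonzero input. Almost surely, each pre-activation is either nonzero there or vanishes on a neighborhood. In particular, the network is linear near that input.*

*Proof.* Use induction on $t$, revealing the matrices in the order of their source nodes. In (2), a partial sum that ends with a term having $A_{te}X_{e^-}\ne0$ is conditionally a nondegenerate Gaussian vector. Its coordinates are almost surely nonzero. If such a term exists, apply this to the last one. Otherwise every relevant $X_{e^-}$ is zero. By induction its pre-activations are negative or locally zero, so $Z_t$ vanishes locally. ∎

Let $G$ be the $2\times2$ Gram matrix of $(h_1(0),\dot h_1(0))$. Put

$$\eta=\sqrt{\det G}/G_{11}\quad(\eta=0\text{ if }G_{11}=0),\qquad\gamma_m=\mathbb E\eta .$$

**Lemma A.3.** *For each $\theta$, we have $\nu_L(\theta)=\prod_{\ell\le L}\eta_\ell$ almost surely, where the $\eta_\ell$ are computed from independent copies of $G$.*

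*Proof.* Choose an orthonormal pair $(u,u')$, depending only on earlier cells, such that at $\theta$

$$h_{\ell-1}=ru,\qquad\dot h_{\ell-1}=\dot ru+r\nu_{\ell-1}u',\qquad r\ge0.$$

If $r=0$, the curve vanishes locally by Lemma A.2, and any pair will do. Let $J$ be the derivative of $\Phi_\ell$ at $u$. A cell reads its input only through Gaussian matrices, so its law is invariant under rotations of the input. The Gram matrix of $(Ju,Ju')$ is therefore a copy of $G$ independent of the earlier cells.

By positive homogeneity, $h_\ell=rJu$ and $\dot h_\ell=\dot rJu+r\nu_{\ell-1}Ju'$. The angular speed is the area spanned by these vectors divided by $|h_\ell|^2$. This equals $\nu_{\ell-1}\eta_\ell$. ∎

## B Architectures without Sharing

*Proof of Theorem 4.1.* Order all $N$ neurons topologically. Define the gate of neuron $k$ to be $1$ when its pre-activation is positive and $0$ when it is negative. When the pre-activation is zero, let the gate equal an independent fair coin attached to $k$.

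At a kink, some gate is not locally constant. Charge the kink to the first such neuron $j$. For $D\in\{0,1\}^{j-1}$, let $z_1^D,\dots,z_j^D$ be the pre-activations of the linear network whose earlier gates are frozen at $D$. They are sinusoids. Let $n_{j,D}$ count the isolated zeros of $z_j^D$ at which the gates computed from $z_1^D,\dots,z^D_{j-1}$ equal $D$. At most $\sum_Dn_{j,D}$ kinks are charged to $j$.

To *flip* a neuron $k<j$, negate its incoming and outgoing weights and reverse its coin. This preserves the law of the network. Without sharing, the incoming weights of $k$ serve no other neuron. The flip therefore negates $z_k^D$, reverses its computed gate, and leaves every other frozen pre-activation unchanged.

The function $z_j^D$ has at most two isolated zeros. At each, exactly one of the $2^{j-1}$ combinations of flips makes the computed gates equal $D$. Hence $\mathbb En_{j,D}\le2\cdot2^{-(j-1)}$. Summing over $D$ and $j$ bounds the expected number of kinks by $2N$. Lemma A.1 gives the curvature bound. ∎

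## C Growth Rates

In this appendix, constants may depend on the cell.

### C.1 An Exact Balance Law

Sharing destroys the symmetry used in Appendix B. A part of it survives at the kinks.

**Lemma C.1.** *For every cell and every width, $\mathbb EG_{22}=\mathbb EG_{11}$.*

*Proof.* First add $\beta W'_th_0$ to each $Z_t$, where $\beta>0$ and the $W_t'$ are new independent Gaussian matrices. Call the output $h$. Each pre-activation $z_j$ now contains its own nondegenerate Gaussian sinusoid, on which earlier neurons do not depend. By induction, almost surely each $z_j$ has finitely many zeros, all simple, and no two neurons have a common zero.

At a zero of $z_j$, the derivative $\dot h$ jumps by $\sqrt{2/m}\,|\dot z_j|\,b_j$. Here $b_j$ is the partial derivative of $h$ with respect to the output of neuron $j$. Between kinks we have $\ddot h=-h$. Integrating the derivative of $\langle h,\dot h\rangle$ around the circle gives

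$$
\int_0^{2\pi}\big(|\dot h|^2-|h|^2\big)\,d\theta=-\sqrt{2/m}\sum_j\ \sum_{\theta:\,z_j(\theta)=0}|\dot z_j|\,\langle h,b_j\rangle .
\tag{4}
$$

The number of terms is bounded as in (3), and each is polynomially bounded in the weights. So everything is integrable.

If $j$ lies in the output node, then $b_j$ is a coordinate vector and that coordinate of $h$ is zero. Its terms vanish.

Otherwise, negate only the *outgoing* weights of $j$. The function $z_j$ is unchanged. At its zeros the neuron outputs zero, so $h$ and all other gates are unchanged there too. With those gates fixed, $b_j$ is linear in the outgoing weights, so it changes sign. The inner sum in (4) thus has a symmetric law and mean zero.

By rotation invariance, $\mathbb E|\dot h(0)|^2=\mathbb E|h(0)|^2$.

Now let $\beta\to0$. By Lemma A.2, each unperturbed neuron has either $z_j(0)\ne0$ or $z_j(0)=\dot z_j(0)=0$. In the first case its perturbed gate is eventually correct. In the second, its output and derivative tend to zero whatever the gate. By induction, $(h(0),\dot h(0))$ converges almost surely to the unperturbed pair. Dominated convergence finishes the proof. ∎

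### C.2 Fluctuations of One Cell

For $y\in\mathbb R^2$, let $\phi(y)=2\cdot\mathbf 1\{y_1>0\}\,yy^\top$. Let $\xi_{ei}\sim\mathcal N(0,I_2)$ be independent, for weighted edges $e$ and $i\le m$. Put $y_{ti}=\sum_eA_{te}\xi_{ei}$, so that $\mathbb E\,y_{ti}y_{ui}^\top=c_{tu}I$.

**Lemma C.2.** *The matrix $G$ can be realized on this probability space so that:*

*(a) $\sqrt m(G-I)$ is bounded in every $L^p$, $p<\infty$, uniformly in $m$.*

*(b) $\sqrt m(G-I)-m^{-1/2}\sum_{i}\sum_{t\ge1}\omega_t(\phi(y_{ti})-I)\to0$ in $L^2$.*

*(c) For each $\varepsilon>0$ there are $c,C>0$ with $\mathbb P(\|G-I\|>\varepsilon)\le Ce^{-cm}$.*

*Proof.* Let $G_t$ be the Gram matrix of $(X_t,\dot X_t)$, so that $G_0=I$ and $G_T=G$. Reveal the matrices in the order of their sources. Given the past, the rows of $W_e[X_{e^-},\dot X_{e^-}]$ are independent $\mathcal N(0,G_{e^-})$. We may realize them as $G_{e^-}^{1/2}\xi_{ei}$.

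For a tuple $M$ of $2\times2$ matrices indexed by the edges with $A_{te}>0$, define

$$\phi_{t,M}(\xi)=\phi\Big(\sum_eA_{te}M_e\xi_e\Big),\qquad \mathbb G_t(M)=m^{-1/2}\sum_i\big(\phi_{t,M}(\xi_{\cdot i})-\mathbb E\phi_{t,M}\big).$$

Then $G_t=m^{-1}\sum_i\phi_{t,\hat M}(\xi_{\cdot i})$, where $\hat M_e=G_{e^-}^{1/2}$.

By the symmetry $\xi\mapsto-\xi$, we have $\mathbb E\phi_{t,M}=\sum_eA_{te}^2M_eM_e^\top$ whenever the upper left entry of this sum is positive. At $\hat M$ the identity also holds when that entry is zero, because $(G_s)_{11}=0$ forces $G_s=0$. Therefore

$$G_t-I=\sum_eA_{te}^2(G_{e^-}-I)+m^{-1/2}\,\mathbb G_t(\hat M).\tag{5}$$

Each entry of $\phi_{t,M}$ is the indicator of a half-space times a quadratic form. For bounded $M$, these functions form a Borel-parametrized VC-subgraph class with envelope $C|\xi|^2$. We use two standard facts about such a class when the envelope has all moments (van der Vaart and Wellner, 1996, Theorems 2.6.7, 2.14.1 and 2.5.2):

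1. The supremum of the empirical process is bounded in every $L^p$, uniformly in $m$.
2. The empirical process is asymptotically equicontinuous in the $L^2$ metric.

Since $\mathbb G_t$ is positively homogeneous of degree two in $M$, the first fact, (5), Hölder's inequality and induction give (a) for every $G_t$.

In particular, $\hat M\to I$ in probability. Also $\phi_{t,M}\to\phi_{t,I}$ in $L^2$ as $M\to I$. The second fact gives $\mathbb G_t(\hat M)-\mathbb G_t(I)\to0$ in probability, and the moment bounds upgrade this to $L^2$. Solving the linear recursion (5) assigns weight $\omega_t$ to the term created at node $t$. This proves (b).

For (c), use induction on $t$. By dominated convergence, choose $\beta>0$ so that $\sup_{\|M-I\|\le\beta}\|\phi_{t,M}-\phi_{t,I}\|$ has mean below $\varepsilon/4$. This supremum and $\phi_{t,I}$ are both $O(|\xi|^2)$. By Bernstein's inequality, their sample means are within $\varepsilon/4$ of their expectations, except with probability $Ce^{-cm}$. By induction, $\|\hat M-I\|\le\beta$ except with a probability of the same form. Outside these events, $\|G_t-I\|\le\varepsilon$. ∎

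### C.3 The Two Invariants

**Proposition C.3.** *Let $E=\{\|G-I\|\le\frac12\}$. Put $\zeta=\log\eta$ on $E$ and $\zeta=0$ otherwise. Then*

$$\mathbb E\zeta=\frac{\Lambda+o(1)}m,\qquad\mathbb E\zeta^2=O(1/m),\qquad\gamma_m=1+\frac{\Gamma+o(1)}m.$$

*Proof.* Write $G_{11}=1+a$, $G_{22}=1+b$ and $G_{12}=r$. On $E$, up to errors $O(\|G-I\|^3)$,

$$\log\eta=\frac{b-a}2+\frac{a^2-b^2}4-\frac{r^2}2,\qquad\eta=1+\log\eta+\frac{(b-a)^2}8.\tag{6}$$

By Lemma C.2(a), the errors have mean $O(m^{-3/2})$, and $\mathbb E\zeta^2=O(1/m)$. By (a) and (c), polynomials in $a,b,r$ have exponentially small expectations on $E^c$. **Lemma C.1 gives $\mathbb E(b-a)=0$**, so only second moments remain.

Let $y,y'$ be standard Gaussians with correlation $\rho$. Put $\alpha=\pi-\arccos\rho$ and $\tau=\sqrt{1-\rho^2}$. Then

$$
\begin{aligned}
2\pi\,\mathbb P(y>0,y'>0)&=\alpha,&2\pi\,\mathbb E\,y_+y'_+&=\tau+\alpha\rho,\\
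2\pi\,\mathbb E\,y_+^2(y'_+)^2&=3\rho\tau+\alpha(1+2\rho^2),&\quad2\pi\,\mathbb E\,y_+^2\mathbf 1\{y'>0\}&=\alpha+\rho\tau.
\end{aligned}
$$

The first three are the arc-cosine kernels of Cho and Saul (2009). The last follows by Gaussian integration by parts.

The two coordinates of the vectors $y_{ti}$ are independent. So by Lemma C.2(b), each quantity on the left below converges to $\sum_{t,u}\omega_t\omega_uF(c_{tu})$.

| Quantity | $F(\rho)$ |
|---|---|
| $m\,\mathbb Ea^2$ | $\frac2\pi\big(3\rho\tau+\alpha(1+2\rho^2)\big)-1$ |
| $m\,\mathbb Eb^2$ | $\frac2\pi\alpha(1+2\rho^2)-1$ |
| $m\,\mathbb Eab$ | $\frac2\pi(\alpha+\rho\tau)-1$ |
| $m\,\mathbb Er^2$ | $\frac2\pi\rho(\tau+\alpha\rho)$ |

Thus $\frac{a^2-b^2}4-\frac{r^2}2$ corresponds to $\frac{\rho\tau}{2\pi}-\frac{\alpha\rho^2}\pi$, which sums to $\Lambda$. The term $\frac{(b-a)^2}8$ corresponds to $\frac{\rho\tau}{4\pi}+\frac{\alpha\rho^2}\pi$. Together they give $\frac{3\rho\tau}{4\pi}$, which sums to $\Gamma$.

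It remains to show that $\mathbb E[\eta\mathbf 1_{E^c}]=o(1/m)$. Where $G_{11}\ge\frac14$ we have $\eta\le2\sqrt{G_{22}}$, so that part is exponentially small.

For the other part, let $F_0$ be the event that $|h_1(\theta)|^2<\frac14$ for some $\theta$. On $F_0$, either $|h_1(0)|^2<\frac12$ or

$$\int_0^{2\pi}|\dot h_1|\,\mathbf 1\{|h_1|^2<\tfrac12\}\,d\theta\ge\frac1{\sqrt2}-\frac12 .$$

Rotation invariance, the Markov and Cauchy–Schwarz inequalities, and Lemma C.2 give $\mathbb P(F_0)\le Ce^{-cm}$. By rotation invariance, Lemma A.1 and (3),

$$2\pi\,\mathbb E\big[\eta\,\mathbf 1\{G_{11}<\tfrac14\}\big]\le\mathbb E\Big[\mathbf 1_{F_0}\int_0^{2\pi}\nu_1\,d\theta\Big]\le3\pi(2m+1)^TCe^{-cm}=o(1/m).\qquad∎$$

### C.4 Proof of Theorem 4.2

Lemma A.3 gives $\mathbb E\int\nu_\ell=2\pi\gamma_m^\ell$. Lemma A.1 then gives the first two inequalities, and Proposition C.3 gives the expansion of $\gamma_m$.

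For the last inequality, condition on $h_{\ell-1}$ and consider one of its pieces $p\cos\theta+q\sin\theta$.

Suppose that $p,q$ are linearly dependent. Then $\ell\ge2$, so the piece has nonnegative coordinates and stays on one ray from the origin. By homogeneity, $\Phi_\ell$ creates no kink in its interior.

Otherwise the normalized piece traverses an arc of a great circle at positive speed. New kinks correspond to kinks of $\Phi_\ell$ restricted to that circle. These form a rotation-invariant point process with at most $(2m+1)^T$ points. Its intensity is at most $(2m+1)^T/2\pi$ per unit length.

Summing over pieces and taking expectations, cell $\ell$ adds at most $(2m+1)^T\gamma_m^{\ell-1}$ kinks on average. Summing over $\ell$ proves the inequality.

Finally, sharing gives two nodes with $0<c_{tu}<1$. Hence $\Gamma>0$, and $\gamma_m>1$ for large $m$. ∎

### C.5 Proof of Theorem 4.3

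Use Lemma A.3, and let $\zeta_\ell$ be the truncated logarithms from Proposition C.3. By Lemma C.2(c), we have $\log\nu_L(\theta)=\sum_\ell\zeta_\ell$ except with probability $CLe^{-cm}$.

For large $m$, this sum has mean within $\varepsilon L/(2m)$ of $\Lambda L/m$ and variance at most $CL/m$. Chebyshev's inequality gives the first claim.

The set of $\theta$ where the estimate fails has expected measure at most $2\pi\delta$. With probability at least $1-2\delta$, its measure is at most $\pi$. Then $\int\nu_L\ge\pi e^{(\Lambda-\varepsilon)L/m}$, and Lemma A.1 applies. ∎

### C.6 Proof of Corollary 4.4

Give the stem level $1$ and node $(j,k)$ level $k$. A node of level $k$ has $v=k$. The flows are $\omega_*=1/D$, $\omega_{j,k}=k/(nD)$ and $\omega_{\rm out}=1$.

Distinct nodes of levels $k,k'$ share only the stem edge, so their correlation is $1/\sqrt{kk'}$. The output has correlation zero with all other nodes. Therefore

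$$
\sum_{t\ne u}\omega_t\omega_uc_{tu}=\Big(\sum_{k\le D}\frac{\sqrt k}D\Big)^2+O(1)=\frac{4D}9+O(1),
$$

$$
\sum_{t\ne u}\omega_t\omega_uc_{tu}^2\le1,\qquad\sum_{t\ge1}\omega_t^2=\frac D{3n}+O(1).
$$

In (1), the coefficient of $\omega_t\omega_u$ in $\Lambda$ is $c_{tu}/2\pi+O(c_{tu}^2)$, and it equals $-1$ on the diagonal. This gives the formula for $\Lambda$. Its slope is positive for $n=5$, since $30>9\pi$.

Apply Theorem 4.3 with $\varepsilon=\Lambda/2$ and $C'>1/c$. Then $\delta\to0$, and $L/m=N/(Tm^2)$ is of order $N/\log^2N$. ∎

## D The Best Cell

*Proof of Theorem 4.5.* All sums over nodes exclude the input. Put

$$\Xi=\sum_{t,u}\omega_t\omega_uc_{tu}=\sum_e\Big(\sum_t\omega_tA_{te}\Big)^2,\qquad\Xi_2=\sum_{t,u}\omega_t\omega_uc_{tu}^2.$$

Since $\rho-\rho^2\le\rho\sqrt{1-\rho^2}\le\rho$ on $[0,1]$, (1) gives

$$\tfrac3{4\pi}(\Xi-\Xi_2)\le\Gamma\le\tfrac3{4\pi}\Xi,\qquad\tfrac23\Gamma-\Xi_2\le\Lambda\le\tfrac23\Gamma.\tag{7}$$

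**Upper bound.** For $s<t$, let $\Delta(s,t)=\sum_{s<u<t}\omega_u$. For $\kappa>0$, the Cauchy–Schwarz inequality gives

$$\Big(\sum_t\omega_tA_{te}\Big)^2\le\Big(\sum_{t>e^-}\omega_tA_{te}^2\big(\Delta(e^-,t)+\kappa\big)\Big)\Big(\sum_{t>e^-}\frac{\omega_t}{\Delta(e^-,t)+\kappa}\Big).$$

In the second factor, the terms with $\Delta<2$ contribute at most $3/\kappa$. Each other term is at most $\int_\Delta^{\Delta+\omega_t}dx/(x-1)$, and these intervals are disjoint and lie in $[2,B]$. So the second factor is at most $3/\kappa+\log B$.

In the first factor, $\omega_tA_{te}^2$ is the probability that the walk leaves $t$ through $e$. The walk jumps over node $u$ with probability $1-\omega_u$. Hence

$$\sum_{e}\sum_{t>e^-}\omega_tA_{te}^2\,\Delta(e^-,t)=\sum_u\omega_u(1-\omega_u),\qquad\sum_{t,e}\omega_tA_{te}^2\le B.$$

Taking $\kappa=(\log B)^{-1/2}$ yields

$$\Xi\le\Big(\frac T4-\sum_t\big(\omega_t-\tfrac12\big)^2\Big)\log B+O\big(B\sqrt{\log B}\big).$$

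With (7) and $T\le B$, this proves both upper bounds and the last claim of the theorem.

**Construction.** Take $T=B$, with one weighted edge $e_s$ leaving each node $s<B$. Let $K=\lfloor B/\log B\rfloor$. Define a random jump $J$ by

$$\mathbb P(J=k)=\frac1{k^2\log K}\qquad(2\le k\le K),$$

with the remaining mass at $1$. Its mean $\mu$ tends to $2$.

We specify $A$ through the walk. From $t<B$, the walk moves to $\max(t-J,0)$. From $B$, it moves to $B-k$ with probability $\mathbb P(J\ge k)/\mu$. Induction on $k$ gives

$$\omega_{B-k}=\frac{\mathbb P(J\ge k)}\mu+\frac{\mathbb P(J<k)}\mu=\frac1\mu\qquad(1\le k<B).$$

For $1\le s<B-K$,

$$\sum_t\omega_tA_{te_s}\ge\frac1{\mu\sqrt{\log K}}\sum_{k=2}^K\frac1k=\big(\tfrac12+o(1)\big)\sqrt{\log B}.$$

Hence $\Xi\ge(\frac14-o(1))B\log B$.

For $1\le s<t<B$ we have $A_{te_s}\le1/(t-s)$, and for $t<B$ we have $A_{te_0}^2\le2/t$. So for $t<u<B$ and $j=u-t$,

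$$c_{tu}\le\sum_{k\ge1}\frac1{k(k+j)}+\frac2{\sqrt{tu}}\le\frac{1+\log j}j+\frac2{\sqrt{tu}}.$$

The squares of these bounds sum to $O(B)$. Diagonal pairs and pairs involving the output also contribute $O(B)$. Thus $\Xi_2=O(B)$, and (7) gives both lower bounds.

**Unit gains.** Give each weighted edge its own head node, and join that node to $t$ by $n_{te}$ skip connections. This realizes any nonnegative integers $n_{te}$ with $e^-<t$, without adding parameters. Choosing these integers one row at a time makes $n_{te}\sqrt{v_{e^-}/v_t}$ approximate $A_{te}$ as closely as desired. Since $\Gamma$ and $\Lambda$ are continuous in $A$, cells with unit gains attain the same asymptotics. ∎
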